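# Approximation Resistance of Maximizing Anticoordination in Dense Network Games with Uniform Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum anti-coordination (MAC) problem of Das and Eksin, a planner fixes the actions of a few agents, the others eliminate dominated actions, and the planner counts the edges that become inactive. We take the learning constants to be independent and uniform on $[0,1]$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the best polynomial-time approximation ratio on dense networks is asymptotically $\alpha=0.2409\ldots$, and that controlling nobody attains it. On every network of large average degree, learning alone inactivates an expected fraction at least $\alpha-o(1)$ of the edges, with equality for cliques. No efficient algorithm achieves ratio $\alpha+\varepsilon$, even if it sees the constants and all degrees are at least $n^{1-\varepsilon}$. On dense bipartite networks with one-sided control, the best ratio lies between $\alpha$ and $0.3655$. Under these assumptions, the factor $1-1/e$ stated for greedy selection in that setting cannot even be replaced by $1/e$.

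## I. Introduction

In an anti-coordination game, an action that is attractive in isolation loses value as neighbors adopt it. Skipping precautions during an epidemic is an example, since a contact is risky only when both parties skip them. A planner would like every link to have a cautious endpoint, but can dictate the behavior of only a few agents.

Eksin and Paarporn [2] modeled the response of the remaining agents by iterated elimination of dominated actions. Das and Eksin [1] studied the budgeted control problem, MAC. They state that on dense bipartite networks with one-sided control, the objective is submodular in expectation over the learning constants. From this they derive a $1-1/e$ guarantee for greedy selection. Their guarantee has a second term, proportional to the number of edges inactivated without any control. We show that this uncontrolled value determines the best ratio on dense networks.

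The simulations in [1] draw the constants uniformly from $[0,1]$. The proofs condition on the absence of agents who take the preferred action whatever their neighbors do, and treat that event as almost sure in dense networks. Its probability is in fact at most $1/e$ (Remark 1). We work with the unconditioned uniform law and prove three results.

- On every network of large average degree, bipartite or not, learning alone inactivates an expected fraction at least $\alpha-o(1)$ of the edges. The constant $\alpha=0.2409\ldots$ is sharp (Theorem 1).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time planner achieves ratio $\alpha+\varepsilon$ on dense networks. In the bipartite setting of [1], none achieves $\beta+\varepsilon$, where $\beta=0.3654\ldots$ (Theorem 2).
- With no complexity assumption, submodularity in expectation can fail on dense bipartite networks by a constant fraction of all edges (Corollary 1).

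The closest work is [1], which also proves that exact MAC is NP-hard for adversarial constants. We know of no published hardness of approximation for uniform constants. The submodular approach comes from influence maximization [3], [4]. Attaching a large prize to a covering instance is an idea of Kempe, Kleinberg and Tardos [3]. Schoenebeck and Tao [5] proved polynomial-factor hardness for fixed influence functions that are barely nonsubmodular. Theorem 1 rules out such hardness here. Our conclusion instead resembles Håstad's approximation resistance [6], where a trivial algorithm is optimal. Iterated dominance with random payoffs is studied for matrix games in [7].

To prove Theorem 1, we represent the number of an agent's neighbors who take the preferred action as a stopped Poisson process. We give each agent a score whose expectation is maximized by the stopping rule of a clique. A weighted form of the inequality behind the friendship paradox [8] then bounds the number of active edges by the total score. For Theorem 2 we cannot choose the constants, so we build switches from the topology alone. Each switch withstands spontaneous activity, but once tipped it tips two others.

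## II. Network anti-coordination game

The agents are the vertices of a simple graph $G=(V,E)$ with $n=|V|$. Agent $v$ has neighborhood $N(v)$ and degree $d_v$. It chooses $a_v\in[0,1]$ and receives
$$a_v\Big(1-c_v\sum_{w\in N(v)}a_w\Big).$$
Unless stated otherwise, **the learning constants $c_v$ are independent and uniform on $[0,1)$**. An agent with $c_v<1/d_v$ is *stubborn*: action 1 is dominant for it.

## III. Local learning dynamics

The agents in a control set $X$ play 0 throughout, and the others start undecided. An agent commits to 1 if that is its best response when all undecided neighbors play 1. It commits to 0 if that is its best response when they all play 0. Let $O_t$ and $Z_t$ be the sets playing 1 and 0 at time $t$. The dynamics of [1] are $O_0=\emptyset$, $Z_0=X$, and
$$O_{t+1}=\{v\notin X: c_v|N(v)\setminus Z_t|<1\},\qquad Z_{t+1}=X\cup\{v:c_v|N(v)\cap O_t|\ge1\}.\tag{1}$$
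By induction, the two sequences increase and remain disjoint. Their limits $O$ and $Z$ also satisfy (1).

## IV. Maximum anti-coordination problem

An edge is *inactive* if it meets $Z$, and $f(X)$ is the number of inactive edges. MAC asks to maximize $f(X)$ subject to $|X|\le r$. Our results also cover the constraint $|X|=r$ used in [1].

**Remark 1.** The *well-behaved* instances of [1] are those without stubborn agents. When there are no isolated agents, this event has probability $\prod_v(1-1/d_v)\le\exp(-\sum_v1/d_v)\le1/e$.

Conditioning on it does not restore submodularity. Under the conditioned law on $K_{M,M}$, controlling one agent causes two agents to play 1 with probability $O(M^{-2})$. It therefore has expected value $M+O(1)$. Controlling half of one side causes two agents to play 1 with probability tending to $1-2/e$, and has expected value $M^2/2+\Omega(M^2)$. This violates subadditivity. We make no further claim about the conditioned law.

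## V. Approximation resistance of MAC in dense networks

Let $(Y_t)_{t\ge0}$ be a Poisson process of rate one. Define
$$J=\min\{j\in\{1,2,\dots\}:Y_j\le j\},\qquad \alpha=1-\mathbb E[J^{-2}],\qquad \beta=1-(\mathbb E[J^{-1}])^2.$$
The variable $J$ is almost surely finite, and $\mathbb P(J=1)=2/e$. Conditioning on $Y_1$ and applying the ballot theorem [9] gives $\mathbb P(J=j)=e^{-j}(j-1)^{j-1}/j!$ for $j\ge2$. Hence $\alpha=0.2409\ldots$ and $\beta=0.3654\ldots<1/e$.

**Theorem 1.** *For every $\varepsilon>0$ there is $C$ such that, with uniform constants, every network and every fixed set $X$ satisfy*
$$\mathbb Ef(X)\ge(\alpha-\varepsilon)|E|-Cn.$$
*On complete graphs, $\mathbb Ef(\emptyset)=(\alpha+o(1))|E|$.*

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider randomized polynomial-time algorithms that receive $G$, $r$ and the realized uniform constants, and return a set $X$ with $|X|\le r$.*

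*(a) None guarantees $\mathbb Ef(X)\ge(\alpha+\varepsilon)\max_{|X'|=r}\mathbb Ef(X')$ on all networks of minimum degree at least $n^{1-\varepsilon}$.*

*(b) None guarantees $\mathbb Ef(X)\ge(\beta+\varepsilon)\max_{X'\subseteq S_0,\,|X'|=r}\mathbb Ef(X')$ on all such networks that are bipartite with a designated side $S_0$.*

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there is a sequence of bipartite networks of minimum degree at least $n^{1-\varepsilon}$ on which $\mathbb Ef$, with uniform constants and restricted to subsets of one side, is not uniformly within $o(|E|)$ of any submodular function.*

The two constants come from complete networks. If $j\ge1$ agents of $K_M$ play 1, about $M/j$ agents remain outside $Z$. The agents with constants below about $j/M$ then play 1, and their number is approximately $Y_j$. The next lemma makes this precise and allows for outside influence.

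Let $\mathcal K$ be an induced $K_M$ or $K_{M,M}$ in a network. An agent of $\mathcal K$ is *touched* if it is controlled or has a neighbor in $O$ outside $\mathcal K$.

**Lemma 1.** *Let $\eta\to0$ and $\eta^4M\to\infty$. The constants in $\mathcal K$ determine a variable $\Gamma\in[0,1]$ and an event of probability $1-o(1)$ on which the following hold.*

*(a) If at most $\eta^2M$ agents are touched, the inactive fraction of the edges of $\mathcal K$ is at most $\Gamma+o(1)$.*

*(b) If no agent of $\mathcal K$ is controlled and each has at most $\eta^2M$ outside neighbors, this fraction is at least $\Gamma-o(1)$.*

*Moreover, $\mathbb E\Gamma\to\alpha$ for $K_M$, and $\mathbb E\Gamma\to\beta$ for $K_{M,M}$.*

Appendix A gives the proof. The lemma implies the last assertion of Theorem 1.

Both main proofs use $\phi(\lambda)=\mathbb E[1/\max(1,Y_\lambda)]$, which is decreasing and 1-Lipschitz. The inequality $\frac1{\max(1,j)}\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ gives
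$$\phi(\lambda)\le1/\lambda+3/\lambda^2.\tag{2}$$

### A. Proof of Theorem 1

Controlling $X$ inactivates all edges meeting $X$ and leaves the uncontrolled dynamics on $G-X$. We may therefore assume that $X=\emptyset$. We also discard isolated agents.

Fix $\varepsilon\in(0,1)$ and a large integer $d$. Call $w$ *small* if $d_w<d$. Let $N^*(v)$ be the set of non-small neighbors of $v$, and put $L_v=\sum_{w\in N^*(v)}1/d_w$.

Give each agent an independent rate-one Poisson point process $\Pi_w$ on $[0,\infty)$, with first point $\xi_w$. We realize the constants as $c_w=1-e^{-\xi_w}\le\xi_w$.

**Definition 1.** The *averaged process* starts from $j_v^0=0$ and $q_v^0=1$. For $k\ge1$, set
$$y_w^k=\min\Big\{1,\ \varepsilon+\frac1{d_w}\sum_{u\in N(w)}q_u^{k-1}\Big\},\qquad I_w^k=\Big[0,\frac1{d_wy_w^k}\Big),$$
$$j_v^k=\sum_{w\in N^*(v)}\Pi_w(I_w^k),\qquad q_v^k=\frac1{\max(1,j_v^k)}.$$

The intervals grow with $k$, and they also grow when Poisson points are added.

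**Lemma 2.** *For fixed $\varepsilon,k$ and distinct $u,v$, we have $\mathbb P(u,v\notin Z)\le\mathbb E[q_u^kq_v^k]+o(1)$ as $d\to\infty$, uniformly over networks.*

Appendix B gives the proof.

Since $q_v^k$ decreases in $k$, some $k\le\lceil1/\varepsilon\rceil$ satisfies $\sum_vd_v\mathbb E[q_v^{k-1}-q_v^k]\le2\varepsilon|E|$. Fix this $k$ and drop the superscript. Let $\bar q_w$ be the average of $q_u$ over $u\in N(w)$. Then
$$y_w\ge\bar q_w,\qquad \mathbb E\sum_wd_w(y_w-\bar q_w)\le4\varepsilon|E|.\tag{3}$$

Let $B$ be the total size of a branching process with Poisson(1) offspring, so that $\mathbb P(B=i)=e^{-i}i^{i-1}/i!$ for $i\ge1$. For $0<q\le1$, define
$$\kappa(q)=1-\mathbb E(1+qB)^{-2},\qquad \gamma(q)=q\kappa(q).$$
The function $\kappa$ is increasing and takes values in $[0,1]$. Also,
$$\kappa(1)\ge0.88,\qquad \kappa(1/2)\le0.8,\qquad 0\le\gamma'\le28/27.\tag{4}$$
For the first bound, sum the terms with $B\le7$ and bound the rest by $\mathbb P(B>7)/81$. For the second, keep only the terms with $B\le3$. The third follows from $\gamma'(q)=1+\mathbb E[(qB-1)/(qB+1)^3]$.

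**Definition 2.** An agent $v$ is *ordinary* if it is not small and $L_v\le6$. For ordinary $v$, let $\theta_v=1/2$ if $q_v=1$, and $\theta_v=1$ otherwise. For other agents, let $\theta_v=0$. The *score* of $v$ is
$$\Phi_v=q_v^2+\theta_v\gamma(q_v)(q_vT_v-1),\qquad\text{where } T_v=\sum_{w\in N^*(v)}\frac1{d_wy_w}.$$

**Lemma 3.** *If $v$ is ordinary and $\pi_v=\mathbb P(j_v\le1)$, then*
$$\mathbb E\Phi_v+\frac{L_v}{16}(1.08-1.96\pi_v)_+\le1-\alpha.$$

*Proof. Step 1: a stopping time.* Reveal $\Pi_w$ for all $w\notin N^*(v)$. The remaining points form a Poisson process on $N^*(v)\times[0,\infty)$. Put $A_i=\bigcup_{w\in N^*(v)}\{w\}\times I_w^i$. The region $A_1$ is deterministic and has length $L_v$. The points in $A_i$ determine $A_{i+1}$.

Let $A^*$ be the value that $A_k$ would take if there were no remaining points. Monotonicity gives $A_1\subseteq A^*\subseteq A_k$. If $A^*$ contains no point, induction on the rounds gives $A_k=A^*$.

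Scan $A^*$ at unit speed, and then scan the unscanned parts of $A_2,\dots,A_k$ in order. Afterwards, continue with an independent Poisson process. Each new region is determined by earlier observations, so the number $Y_t$ of points found is a rate-one Poisson process in the filtration of the scan. Moreover, $T=T_v$ is a bounded stopping time and $j_v=Y_T$.

The length $t_0$ of $A^*$ is known at time zero, and $L_v\le t_0\le T$. With $\pi(t)=(1+t)e^{-t}$, it follows that
$$\mathbb P(j_v=0)=\mathbb Ee^{-t_0},\qquad \pi_v\le\mathbb E\pi(t_0).$$
Define $t_v$ by $\pi(t_v)=\pi_v$. As a function of $e^{-t}$, the quantity $\pi(t)$ is increasing and concave. Jensen's inequality thus gives $e^{-t_v}\le\mathbb P(j_v=0)\le e^{-L_v}$. Hence
$$t_v\ge L_v,\qquad \mathbb P(j_v=1)\le t_ve^{-t_v}.\tag{5}$$

*Step 2: a supermartingale.* The transform $z(x)=\mathbb Ee^{-xB}$ satisfies $z=e^{-x+z-1}$. For $j\ge1$ and $0\le t\le j$, let
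$$\Psi(t,j)=\int_0^\infty x\,z(x)^je^{t(1-z(x))}\,dx.$$
This function is increasing and convex in $t$, and $\Psi(j,j)=j^{-2}$. Its slope at $t=j$ is
$$\Delta_j=\int_0^\infty xe^{-jx}(1-z(x))\,dx=\kappa(1/j)/j^2,$$
which decreases in $j$. Extend $\Psi(\cdot,j)$ to $t>j$ along its tangent.

The drift $\partial_t\Psi(t,j)+\Psi(t,j+1)-\Psi(t,j)$ vanishes for $t\le j$. For $t>j$, its derivative in $t$ is at most $\Delta_{j+1}-\Delta_j\le0$. Therefore $\Psi(t,Y_t)$ is a supermartingale from the time $\tau$ of the second jump onward.

If $j_v=j\ge2$, convexity gives $\Phi_v=j^{-2}+\Delta_j(T-j)\le\Psi(T,j)$. Thus
$$\mathbb E[\Phi_v;j_v\ge2]\le\mathbb E[\Psi(\tau,2);\tau\le T].$$

*Step 3: reduction to a fixed time.* Put $h=\kappa(1)/2\ge0.44$. If $j_v\le1$, then $\Phi_v=1+h(T-1)$. Stopping $Y_t-t$ at $\min(T,\tau)$ gives
$$\mathbb E[T;j_v\le1]=\mathbb P(j_v=1)+\mathbb E[2-\tau;\tau\le T].$$
With $R(x)=\Psi(x,2)+h(2-x)$, we obtain
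$$\mathbb E\Phi_v\le(1-h)\pi_v+h\,\mathbb P(j_v=1)+\mathbb E[R(\tau);\tau\le T].$$

The function $R$ decreases, because $\Delta_2\le0.2<h$. The events $\{\tau\le T\}$ and $\{\tau\le t_v\}$ have the same probability. By these facts and (5), replacing $T$ by the constant $t_v$ cannot decrease the right side. Hence $\mathbb E\Phi_v\le F(t_v)$, where
$$F(t)=\pi(t)\big(1+h(t-1)\big)+\int_0^txe^{-x}\Psi(x,2)\,dx.$$

*Step 4: the maximum of $F$.* On the event $\{\tau\le1\}=\{J\ge2\}$, we have $Y_t\ge t$ for $\tau\le t\le J$, and $Y_J=J$. On this interval $\Psi(t,Y_t)$ is a bounded martingale. Thus $F(1)=\mathbb EJ^{-2}=1-\alpha$.

The drift identity gives $\Psi(1,2)=1-2h$, and so
$$F'(t)=e^{-t}\big[h(1-t^2)+t(\Psi(t,2)-\Psi(1,2))\big].$$
The slope of $\Psi(\cdot,2)$ is at most $0.2$. Therefore $F'(t)$ equals $e^{-t}(1-t)$ times a factor that is at least $0.44+0.24t$. For all $t\ge0$, this yields $F(t)\le1-\alpha-g(t)$, where
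$$g(t)=\int_1^te^{-x}(x-1)(0.44+0.24x)\,dx\ge0.$$
Appendix C verifies the elementary inequality
$$g(t)\ge\frac{\min(t,6)}{16}\big(1.08-1.96\pi(t)\big)_+.\tag{6}$$
Since $L_v\le\min(t_v,6)$, the lemma follows. ∎

We now sum the scores. Write $\kappa_v=\kappa(q_v)$ and $\gamma_v=\gamma(q_v)$. For adjacent $v,w$, the arithmetic–geometric mean inequality gives
$$\mathbf 1[w\in N^*(v)]\,\theta_v\gamma_vq_v\frac{d_v}{d_wy_w}\ \ge\ 2\gamma_v\sqrt{\theta_v\theta_w\frac{d_v}{d_w}}-\theta_w\kappa_vy_w.$$
Both sides vanish if $w$ is small. Since $\kappa$ is increasing, Chebyshev's sum inequality gives $\bar q_w\sum_{v\in N(w)}\kappa_v\le\sum_{v\in N(w)}\gamma_v$. Summing over ordered adjacent pairs, we get
$$2\sum_{vw\in E}q_vq_w\le\sum_vd_v\Phi_v-\sum_{vw\in E}H_{vw}+\sum_wd_w(y_w-\bar q_w),\tag{7}$$
where
$$H_{vw}=(q_v-q_w)^2+2\sqrt{\theta_v\theta_w}\Big(\gamma_v\sqrt{\tfrac{d_v}{d_w}}+\gamma_w\sqrt{\tfrac{d_w}{d_v}}\Big)-(\theta_v+\theta_w)(\gamma_v+\gamma_w).$$

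Assign each edge to a non-ordinary endpoint if it has one, and otherwise to an endpoint of largest degree. The *charge* of $v$ is $d_v\mathbb E\Phi_v-\sum\mathbb EH_{vw}$, where the sum runs over the edges assigned to $v$.

*Case 1: $v$ is not ordinary.* Here $\Phi_v=q_v^2$. Since $\gamma(q)\le q$,
$$q_v^2-H_{vw}\le2q_vq_w-q_w^2+\theta_w(q_v+q_w)\le2q_v+\tfrac14.$$
The last step uses $\theta_w\le1$ when $q_w\le1/2$, and $\theta_w\le1/2$ when $q_w=1$. We also have $q_v^2\le2q_v+1/4$, so the charge is at most $d_v(2\mathbb Eq_v+1/4)$.

If $v$ is small, this is at most $9d/4$. If $L_v>6$, then $j_v\ge j_v^1$ and (2) give $\mathbb Eq_v\le\phi(6)\le1/4$. The charge is then at most $3d_v/4<(1-\alpha)d_v$.

*Case 2: $v$ is ordinary.* For an assigned edge $vw$, the agent $w$ is ordinary and $\zeta=1-\sqrt{d_w/d_v}$ lies in $[0,1)$. If $\theta_v\ne\theta_w$, then $|q_v-q_w|\ge1/2$, and (4) gives
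$$(\sqrt{\theta_v}-\sqrt{\theta_w})^2(\gamma_v+\gamma_w)\le1.4(1-2^{-1/2})^2<\tfrac18\le\tfrac12(q_v-q_w)^2.$$
Using $1/(1-\zeta)\ge1+\zeta+\zeta^2$, we obtain, whether or not $\theta_v=\theta_w$,
$$H_{vw}\ge\theta_v\theta_w(q_v-q_w)^2+2\sqrt{\theta_v\theta_w}\,\big(\zeta(\gamma_v-\gamma_w)+\zeta^2\gamma_v\big).$$
If $q_v=1$, this is at least $0.88\zeta^2$. In every case, (4) and completing the square show that it is at least $-(28/27)^2\zeta^2\ge-1.08\zeta^2$. Hence
$$-\mathbb EH_{vw}\le\zeta^2(1.08-1.96\pi_v).$$
Since $\zeta(1-\zeta)\le1/4$, we have $\zeta^2\le d_v/(16d_w)$. The values $\zeta^2$ of the assigned edges therefore sum to at most $d_vL_v/16$. By Lemma 3, the charge is at most $(1-\alpha)d_v$.

Combining the two cases with (3) and (7) gives
$$\sum_{vw\in E}\mathbb E[q_vq_w]\le(1-\alpha+2\varepsilon)|E|+2dn.$$
Choose $d$ so that the error in Lemma 2 is at most $\varepsilon$ for all $k\le\lceil1/\varepsilon\rceil$. Then $\mathbb Ef(\emptyset)\ge(\alpha-3\varepsilon)|E|-2dn$. Rescaling $\varepsilon$ completes the proof. ∎

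### B. Proof of Theorem 2

We use the following hardness of Set Cover [10], [11]. For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish instances that have a cover by $m$ sets from instances that have no cover by at most $m/\delta$ sets. We may assume that every set is nonempty, every element lies in a set, and $m$ is at most the number of sets.

Let $\psi(\lambda)=\lambda\phi(\lambda)$. We have $\psi(2)>8e^{-2}>1$, while $\limsup_{\lambda\to\infty}\psi(\lambda)\le1$ by (2). So $\psi$ attains a maximum $\psi^*>1$ at some $\lambda_0$. Fix rationals $\rho>1$, $\mu>0$ and $x_0$ with
$$\rho+2\mu<\psi^*<\rho+\frac{\rho-1}4,\qquad \frac1{\phi(\lambda_0)}<x_0<\frac{\lambda_0}{\rho+2\mu}.\tag{8}$$
Put $\omega=(\phi(\lambda_0)-1/x_0)/2$ and $\delta=\omega^2/16$. All of these are absolute constants.

Given a Set Cover instance, let $\nu$ be a polynomially bounded integer exceeding the numbers of sets and elements. We take it large and divisible by the denominators of $\rho,\mu,x_0$. All asymptotics below are in $\nu$. Set
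$$b=\nu^{\lceil70/\varepsilon\rceil},\qquad p=\nu^{-30},\qquad D=pb,\qquad r=mb.$$

First form an acyclic digraph. It has a sink $(a,s)$ for each element $a$ and each $s\in\{1,\dots,\nu^3\}$. Each set has its own binary out-tree, with one leaf for every sink $(a,s)$ such that $a$ belongs to the set. That leaf has an arc to that sink. There are $O(\nu^5)$ nodes, with out-degrees at most 2 and in-degrees at most $\nu$.

The network has blocks $U_i,W_i$ of sizes $b,\rho b$ for each node $i$. It also has blocks $C_s,Q_s$ of sizes $\mu b,b/\nu$ for each $s$. Edges appear independently with the following probabilities.

| Pair of blocks | Edge probability |
|---|---|
| $W_i$ and $U_i$ | $p$ |
| $W_i$ and $U_{i'}$, for an arc $i\to i'$ | $p/\nu^2$ |
| $C_s$ and $U_{(a,s)}$, for every $a$ | $p$ |
| $C_s$ and $Q_s$ | $p/\nu$ |

The set $Q=\bigcup_sQ_s$ has size $M=\nu^2b$. For part (a), make $Q$ a clique $\mathcal K$. For part (b), join $Q$ completely to $M$ new agents to form $\mathcal K=K_{M,M}$. The latter network is bipartite with $S_0=Q\cup\bigcup_iU_i$.

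The agents in the blocks $W_i$ and $C_s$ are *relays*. A *level vector* $x$ gives each $W_i$ a level $x_i$ and each $C_s$ a level $x'_s$, all in $\nu^{-3}\mathbb Z\cap[0,\nu^3]$. Let $O(x)$ consist of the relays $w$ for which $Dc_w$ is less than the level of their block. Define
$$Z(x)=\Big\{u\in\bigcup_iU_i:c_u|N(u)\cap O(x)|\ge1\Big\},\qquad \lambda_i=\rho x_i+\frac\rho{\nu^2}\sum_{i'\to i}x_{i'}+\mu x'_s.$$
The last term is present only when $i$ is a sink $(a,s)$.

**Lemma 4.** *With probability $1-o(1)$ over the edges and the constants, the following hold.*

*(a) Every agent's number of neighbors in each block is within a factor 2 of its mean. Any two relays have at most $2pD$ common neighbors in each $U_i$.*

*(b) For every $x$, the size of $O(x)$ in each relay block is within $\nu^{20}$ of its mean.*

*(c) For every $x$, node $i$ and relay $w\notin O(x)$, with $p_{wi}$ the edge probability between $w$ and $U_i$,*
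$$|(N(w)\cap U_i)\setminus Z(x)|=p_{wi}b\,\phi(\lambda_i)\pm\nu^{-6}D.$$

Appendix D gives the proof. On this event the minimum degree is at least $D/2$. This exceeds $n^{1-\varepsilon}$, since $n=O(\nu^5b)$. Only $O(\nu^5pb^2)=o(M^2)$ edges lie outside $\mathcal K$.

**Lemma 5.** *Suppose $m$ sets form a cover, and let $X$ be the union of the blocks $U_i$ at their roots. With probability $1-o(1)$ over the network, $\mathbb Ef(X)=(1-o(1))|E|$.*

*Proof.* Work on the event of Lemma 4. Set every $x'_s=0$, and take each $x_i$ as large as possible subject to $O(x)\subseteq O$. Then $Z(x)\subseteq Z$. Put $\phi_i=0$ at the controlled roots and $\phi_i=\phi(\lambda_i)$ elsewhere.

If $x_i<\nu^3$, some $w\in W_i\setminus O$ has $Dc_w<x_i+\nu^{-3}$. This relay satisfies $c_w|N(w)\setminus Z|\ge1$. By Lemma 4(c),
$$x_i\Big(\phi_i+\nu^{-2}\sum_{i\to i'}\phi_{i'}\Big)\ge1-o(1)\qquad\text{whenever }x_i<\nu^3.\tag{9}$$

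Using (2), fix $\Lambda$ such that $\psi\le(\rho+1)/2$ on $[\Lambda,\infty)$. Call $i$ *tipped* if it is a controlled root or $\lambda_i\ge\Lambda$. A tipped node satisfies $\rho x_i\phi_i\le(\rho+1)/2$. By (9), it therefore has either $x_i=\nu^3$ or
$$\rho\nu^{-2}x_i\sum_{i\to i'}\phi_{i'}\ge\frac{\rho-1}2-o(1).\tag{10}$$

We claim that all successors of a tipped node $i$ are tipped. If $x_i=\nu^3$, each successor has $\lambda_{i'}\ge\rho\nu\ge\Lambda$. Otherwise, let $i'$ be the successor with the smallest $\lambda_{i'}$, and suppose $\lambda_{i'}<\Lambda$. Then $x_{i'}<\Lambda$, so (9) gives $x_{i'}\phi_{i'}\ge1-o(1)$. The node $i'$ also contributes at least half of the sum in (10). Hence
$$\psi(\lambda_{i'})\ge\rho x_{i'}\phi_{i'}+\rho\nu^{-2}x_i\phi_{i'}\ge\rho+\frac{\rho-1}4-o(1)>\psi^*,$$
a contradiction.

Since the sets form a cover, every sink is tipped. A sink cannot satisfy (10), so it has $x_i=\nu^3$ and $\phi_i=O(\nu^{-3})$. By Lemma 4, each relay in $C_s$ now has $O(D/\nu^2)$ neighbors outside $Z$. All such relays with $c_w<\nu^{3/2}/D$ therefore lie in $O$.

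Without conditioning, the number of these relays adjacent to a fixed $v\in Q$ is binomial with mean $\mu\sqrt\nu$, and it is independent of $c_v$. Hence $\mathbb P(v\notin Z)=o(1)$. Every edge of $\mathcal K$ meets $Q$, so Markov's inequality finishes the proof. ∎

**Lemma 6.** *Let $m^*$ be the minimum size of a cover. On the event of Lemma 4, every $X$ with $|X|<\delta bm^*$ leaves only $O(M/\nu)$ agents of $\mathcal K$ touched.*

*Proof.* Give every block the level $x_0$. By (8), $\lambda_i\le\lambda_0$ for every $i$. The *home relays* of $i$ are the agents of $W_i$, together with those of $C_s$ if $i=(a,s)$. A relay is *extra* if it lies in $O\setminus O(x)$.

Put $\ell=\lceil\omega/(4p)\rceil$. A node is *calm* if fewer than $\ell$ of its home relays are extra. It is *attacked* if $|X\cap U_i|\ge\delta b$.

We claim that an unattacked node $i$ whose predecessors are all calm is itself calm. Suppose otherwise, and select the first $\ell$ extra home relays to enter $O$, breaking ties arbitrarily.

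Let $w$ be a selected relay. By Lemma 4(c), it has at least $(1/x_0+\omega)D$ neighbors in $U_i\setminus Z(x)$. When it entered $O$, fewer than $1/c_w\le D/x_0$ of its neighbors were not yet playing 0. Thus at least $\omega D$ of its neighbors in $U_i\setminus Z(x)$ were already playing 0. Each of them is controlled or is adjacent to an earlier extra relay. That relay is either selected or belongs to a predecessor of $i$.

At most $(\ell-1)2pD\le\omega D/2$ of these neighbors are adjacent to another selected relay. The remaining neighbors are distinct for different choices of $w$. So at least $\ell\omega D/2\ge2\delta b$ agents of $U_i$ are controlled or adjacent to an extra relay of a predecessor. The first kind numbers less than $\delta b$. The second numbers at most $\nu\ell\cdot2D/\nu^2=O(b/\nu)$. This contradiction proves the claim.

Fewer than $m^*$ nodes are attacked. For each attacked tree node, choose the set that owns the tree. For each attacked sink, choose a set containing its element. The chosen sets miss some element $a$, so no sink $(a,s)$ and no ancestor of such a sink is attacked. By induction along the digraph, all these sinks are calm.

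With Lemma 4(b), this gives $|O\cap C_s|=O(1/p)$ for every $s$. Each of these relays has at most $2D/\nu^2$ neighbors in $Q_s$. The number of touched agents is therefore at most $\nu^3\cdot O(b/\nu^2)+|X|=O(M/\nu)$. ∎

We can now finish the reduction. Let $\vartheta=\alpha$ in part (a) and $\vartheta=\beta$ in part (b). With probability $1-o(1)$ over the network, the following hold.

- If there is a cover by $m$ sets, Lemma 5 gives a fixed $X'\subseteq\bigcup_iU_i$ with $|X'|=r$ and $\mathbb Ef(X')=(1-o(1))|E|$.
- If $m^*>m/\delta$, Lemma 6 and Lemma 1(a), with $\eta=\nu^{-1/4}$, give $\mathbb E\max_{|X|\le r}f(X)\le(\vartheta+o(1))|E|$.

Suppose an algorithm has ratio $\vartheta+\varepsilon$. Run it on $O(\varepsilon^{-2})$ independent samples of the constants, and average $f(X)/|E|$. Polynomial precision suffices, since (1) only compares constants with $1,1/2,\dots,1/n$. The average distinguishes the two cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

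### C. Consequences for greedy selection

*Proof of Corollary 1.* Apply the bipartite construction to an instance with one set and one element. Let $X^*$ be the block $U_i$ at the root. Partition it into a bounded number of parts $X_l$, each smaller than $\delta b$. By Lemmas 1, 5 and 6, with probability $1-o(1)$ the network satisfies
$$\mathbb Ef(X^*)-\mathbb Ef(\emptyset)=(1-\beta-o(1))|E|,\qquad \sum_l\big(\mathbb Ef(X_l)-\mathbb Ef(\emptyset)\big)\le o(|E|).$$
For a submodular function, the first quantity is at most the second. Changing every value by $o(|E|)$ cannot close this gap. ∎

Greedy selection still has a guarantee when the average degree tends to infinity. By Theorem 1, any rule that ignores the realized constants obtains at least $(\alpha-o(1))|E|$ in expectation. This includes greedy selection applied to $\mathbb Ef$. Greedy selection applied to the realized $f$ obtains the same bound if it stops before any step that would decrease $f$. Since $f\le|E|$, these guarantees hold even against a planner who knows the constants.

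## VI. Conclusion

For uniform learning constants and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we showed that the asymptotic approximation threshold of MAC on dense networks is $\alpha=0.2409\ldots$. This is the fraction of edges that a large clique inactivates on its own. For dense bipartite networks we proved only that the threshold lies in $[\alpha,\beta]$. It would equal $\beta$ if balanced complete bipartite graphs asymptotically minimized $\mathbb Ef(\emptyset)/|E|$ in that class. We leave this question open.

## VII. Appendix

### A. Proof of Lemma 1

Let $Q,Q'$ be the two sides of $\mathcal K$, with $Q'=Q$ for a clique. Let $J_Q$ be the least integer $j\ge1$ such that at most $j$ constants in $Q$ are below $j/M$. By Poisson convergence, $J_Q\to J$ in distribution. Put $\Gamma=1-1/(J_QJ_{Q'})$. The limits of $\mathbb E\Gamma$ follow, since $J_Q$ and $J_{Q'}$ are equal for a clique and independent otherwise.

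With probability $1-o(1)$, both $J_Q$ and $J_{Q'}$ are at most $\eta^{-1/3}$, and the following hold on each side for every integer $1\le j\le\eta^{-1/3}$.

- The number of constants below $1/j$ is $(1/j\pm\eta^2)M$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.
- No constant is within $\eta/M$ of $j/M$. This follows from a union bound.

(a) Let $j=J_{Q'}$, and let $Q_0$ consist of the untouched agents of $Q$ with $c_v<1/j$. Then $|Q_0|\ge(1/j-2\eta^2)M$.

If $Q_0$ avoids $Z_t$, every $w\in Q'\cap O_{t+1}$ has $c_w<1/(|Q_0|-1)<(j+\eta)/M$. There are at most $j$ such agents, so $Q_0$ avoids $Z_{t+2}$. By induction $Q_0$ avoids $Z$. Exchanging the sides and counting the edges between the two resulting sets proves (a).

(b) Let $j=\max(1,|O\cap Q'|)$. Every agent of $Q\setminus Z$ has $c_v<1/j$. Suppose $j<J_{Q'}$. Then each agent of $Q'$ has at most $(1/j+2\eta^2)M$ neighbors outside $Z$. All agents of $Q'$ with $c_w<(j-\eta)/M$ therefore lie in $O$. There are more than $j$ of them, a contradiction.

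Thus $|Q\setminus Z|\le(1/J_{Q'}+\eta^2)M$. Exchanging the sides proves (b). ∎

### B. Proof of Lemma 2

The *window* of a non-small agent $w$ is $[0,1/(\varepsilon d_w))$. Small agents have empty windows. An agent is *marked* if its window contains a point, which has probability at most $1/(\varepsilon d)$.

The points in the windows determine the averaged process. Given these points, the constants of the unmarked agents are independent, and each is uniform on an interval with right endpoint 1. For unmarked agents, the events $\{c_uj_u^k<1\}$ are therefore conditionally independent, with probabilities at most $q_u^k$.

We allow conditioning on $(\Pi_w)_{w\in S}$, provided that no agent in $S$ has two points in its window. Call an event *negligible* if, for every fixed bound on $|S|$, its conditional probability tends to zero as $d\to\infty$. The convergence must be uniform over networks, agents and conditionings. We prove two statements by induction.

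- $(\mathrm A_k)$ For non-small $w$, the event $\{\Pi_w(I_w^k)\ge1,\ w\notin O\}$ is negligible.
- $(\mathrm B_k)$ For $u\notin S$, the event $\{c_uj_u^k\ge1,\ u\notin Z\}$ is negligible.

Statement $(\mathrm B_0)$ is trivial.

*$(\mathrm B_{k-1})$ implies $(\mathrm A_k)$.* On the event in $(\mathrm A_k)$, we have $|N(w)\setminus Z|\ge1/c_w>d_wy_w^k$. This forces $y_w^k<1$, and so
$$|N(w)\setminus Z|>\varepsilon d_w+\sum_{u\in N(w)}q_u^{k-1}.$$
A neighbor outside $Z$ is in $S$, is marked, satisfies the event in $(\mathrm B_{k-1})$, or is an unmarked agent outside $S$ with $c_uj_u^{k-1}<1$. The first three kinds have expected number $o(d_w)$. Given the windows, the fourth has mean at most $\sum_uq_u^{k-1}$ and variance at most $d_w$. The inequalities of Markov and Chebyshev give $(\mathrm A_k)$.

*$(\mathrm A_k)$ implies $(\mathrm B_k)$.* Fix $\Lambda>|S|$, and first suppose $L_u\le\Lambda$. The event in $(\mathrm B_k)$ requires $j_u^k>|N(u)\cap O|$. So some $w\in N^*(u)$ either has at least two points in its window, or has exactly one and satisfies the event in $(\mathrm A_k)$.

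The first possibility has total probability at most $\sum_w(\varepsilon d_w)^{-2}\le\Lambda/(\varepsilon^2d)$. For the second, apply $(\mathrm A_k)$ with $S\cup\{w\}$ in place of $S$. This bounds its total probability by $(|S|+\Lambda/\varepsilon)\,o(1)$.

Now suppose $L_u>\Lambda$. The stubborn agents of $N^*(u)\setminus S$ lie in $O$. Their number is independent of $c_u$, has mean at least $\Lambda-|S|$, and has variance at most its mean. Chebyshev's inequality gives $\mathbb P(u\notin Z)\le6/(\Lambda-|S|)$. Letting $d\to\infty$ and then $\Lambda\to\infty$ proves $(\mathrm B_k)$.

Finally, take $S=\emptyset$. Outside an event of probability $o(1)$, if $u,v\notin Z$ then both are unmarked, $c_uj_u^k<1$ and $c_vj_v^k<1$. Conditional independence gives the lemma. ∎

### C. Proof of inequality (6)

Integration gives $g(t)=1.16/e-e^{-t}(0.24t^2+0.68t+0.24)$. For $t\le1.5$, the right side of (6) vanishes, since $1.96\pi(1.5)>1.08$. As $g\ge0$, it suffices to prove (6) without the positive part for $t\ge1.5$.

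On $[1.5,6]$, the difference of the two sides is
$$1.16/e-0.0675t-e^{-t}(0.1175t^2+0.5575t+0.24).$$
Its derivative is positive at $1.5$. Its second derivative is $e^{-t}(0.64-0.0875t-0.1175t^2)$, which changes sign once, from positive to negative. The minimum is therefore at an endpoint. The values at $1.5$ and $6$ exceed $0.026$ and $0.002$, respectively.

For $t\ge6$, the difference is $1.16/e-0.405-e^{-t}(0.24t^2-0.055t-0.495)$, which is increasing. ∎

### D. Proof of Lemma 4

Part (a) follows from Chernoff bounds. Every nonzero mean degree, and also $pD$, is at least $\nu^{10}$, while $n$ is polynomial in $\nu$.

There are $\exp(O(\nu^5\log\nu))$ level vectors. For a fixed $x$, each count in (b) is binomial with mean $O(\nu^{33})$. A deviation of $\nu^{20}$ has probability $\exp(-\Omega(\nu^7))$, so a union bound proves (b).

Condition on relay constants satisfying (b), and fix $x$. For $u\in U_i$, the count $|N(u)\cap O(x)|$ is a sum of independent Bernoulli variables with parameters at most $p$. Its mean is $\lambda_i+O(\nu^{-10})$. Its total variation distance from the Poisson law with the same mean is at most the sum of the squared parameters, which is $O(p\nu^3)$. Hence
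$$\mathbb P(u\notin Z(x))=\phi(\lambda_i)+O(\nu^{-10}).$$

For $w\notin O(x)$, the edge $uw$ is independent of this event, and different agents $u$ involve independent variables. The count in (c) is thus binomial with mean $p_{wi}b\,\phi(\lambda_i)+O(\nu^{-10}D)$. A further deviation of $\nu^{-7}D$ has probability $\exp(-\Omega(\nu^{26}))$, since $D\ge\nu^{40}$. A union bound over $x$, $i$ and $w$ proves (c). ∎
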